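# The slope heuristic in piecewise autoregression for counts: consistency and a moment barrier

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the number of segments selected by penalized Poisson quasi-likelihood when the penalty is calibrated by the slope heuristic. We consider regular count autoregressions with geometric memory and an unknown, stochastically ordered conditional distribution. If some moment of the counts is infinite and the maximal number of segments is large enough, the procedure finds breaks in a series that has none, with probability arbitrarily close to one along a subsequence of sample sizes. This applies to negative binomial INGARCH models. If all moments are finite, the procedure is consistent along a set of sample sizes of logarithmic density one, and along all sample sizes for Poisson or bounded counts. For these positive results, no minimal segment length is imposed and the slope is fitted on a fixed odd number of dimensions, none below the true one. An example shows that the exceptional sample sizes cannot be removed in general. For deterministic penalties $n^\delta$, the critical exponent is the reciprocal of the moment index.

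*Keywords:* Multiple change-points, integer-valued time series, Poisson quasi-likelihood, slope heuristic, minimal penalty, heavy tails.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be counts with conditional mean $f(Y_{t-1},Y_{t-2},\dots;\theta)$, where $f$ is known and $\theta$ is constant on each of $K^*$ unknown segments. Diop and Kengne (2019) estimate $K^*$ by adding a penalty $\kappa_nK$ to the Poisson quasi-likelihood contrast. Their consistency theorem concerns deterministic sequences $\kappa_n$. On real data they use the slope heuristic instead: $\kappa_n$ is twice the slope of the optimized contrast over the largest values of $K$.

We ask how far consistency extends to this procedure. Under the assumptions of Section 2, the answer depends on the moment index $p$, the supremum of the orders of the finite moments of the counts. Three questions are treated.

(i) **Deterministic penalties.** For least squares, Yao (1988) uses a logarithmic penalty under Gaussian noise, and Yao and Au (1989) use polynomial penalties under moment conditions. Fearnhead and Rigaill (2019) show that unbounded losses isolate large outliers. For the present model, the theorem of Diop and Kengne allows any $\kappa_n\to\infty$ with $\kappa_n\le n$ when the memory is geometric. We show that this range must be reduced. The penalty $n^\delta$ is consistent for $1/p<\delta<1$, and it is inconsistent on a series without break for $\delta<1/p$.

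(ii) **A lower bound for the slope heuristic.** One may hope that a data-driven penalty finds the scale $n^{1/p}$ by itself. It does not. When $p<\infty$, a few bursts of counts improve the contrast far more than all the others, and the slope reflects only the others. We prove that, on a series without break, the procedure is inconsistent as soon as the maximal number of segments is large enough. This holds for any choice of the window on which the slope is fitted and any minimal segment length $n^{o(1)}$. So, with a large maximal number of segments, the heuristic can succeed on such a series only where every penalty $n^\delta$, $0<\delta<1$, already succeeds.

(iii) **Consistency of the slope heuristic.** The method is due to Birgé and Massart (2007); see also Arlot and Massart (2009) and Baudry *et al.* (2012). Its theory mainly concerns oracle inequalities, and Garivier and Lerasle (2011) study it for context trees. Lebarbier (2005) and Bardet *et al.* (2012) apply it to change-points. The survey of Arlot (2019, Sections 8.3.4 and 8.3.6) places large model collections and identification of the true model among the open directions.

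When $p=\infty$, we prove consistency along a set of sample sizes of logarithmic density one. For Poisson or bounded counts we prove it along all sample sizes. We take a fixed maximal number of segments, no minimal length, and a window with an odd number of points, none below $K^*$. We know of no earlier consistency or inconsistency theorem for the number of breaks selected by this heuristic in time series.

The proofs rest on the largest gain that a single spurious segment can bring. The decisive property is the stability of this maximum, in the sense studied by Gnedenko (1943) for sample maxima. The monotone coupling we use comes from Davis and Liu (2016) and Aknouche and Francq (2021). Our stopping times are in the spirit of Hoffmann-Jørgensen (1974), and the moment bound in Lemma 5.5 follows the method of Wu (2005). For independent heavy-tailed data, the dominance of single observations in scan statistics is known from Mikosch and Račkauskas (2010).

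Section 2 lists the assumptions and Section 3 states the results. Section 4 gives examples, including an explicit limit law for the number of spurious breaks. All proofs are in Section 5.

## 2 Notations and assumptions

Intervals such as $(a,t]$ are intervals of integers. For $j=1,\dots,K^*$, let $\{Y_{t,j},t\in\mathbb Z\}$ be a stationary ergodic count process, and set
$$\lambda_{t,j}(\theta)=f(Y_{t-1,j},Y_{t-2,j},\dots;\theta),\qquad \ell_{t,j}(\theta)=Y_{t,j}\log\lambda_{t,j}(\theta)-\lambda_{t,j}(\theta).$$
We observe $Y_t=Y_{t,j}$ for $t\in T_j^*=(t_{j-1}^*,t_j^*]$, where $t_j^*=[n\tau_j^*]$ and $0=\tau_0^*<\dots<\tau_{K^*}^*=1$. The regime parameters satisfy $\theta_j^*\ne\theta_{j+1}^*$. The dependence between regimes is arbitrary.

The following conditions are in force throughout, for every $j$. The symbol $\nabla$ denotes differentiation in $\theta$.

**(H1):** $\Theta\subset\mathbb R^d$ is compact and convex. The function $f$ takes its values in a closed interval $\Lambda$ with minimum $\underline c>0$, and is twice continuously differentiable in $\theta$. For $i=0,1,2$ and all sequences $y,y'$ of possible counts,
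$$\sup_{\theta\in\Theta}\|\nabla^if(y;\theta)-\nabla^if(y';\theta)\|\le\sum_{k\ge1}\alpha_k^{(i)}|y_k-y_k'|.$$
The $\alpha_k^{(i)}$ decay geometrically, and $\alpha:=\sum_k\alpha_k^{(0)}<1$.

**(H2):** Given its past, $Y_{t,j}$ has distribution $P_\lambda$ with $\lambda=\lambda_{t,j}(\theta_j^*)$. The unknown family $(P_\lambda)_{\lambda\in\Lambda}$ is stochastically non-decreasing, $P_\lambda$ has mean $\lambda$, and $P_\lambda(\{0\})>0$.

**(H3):** $\theta_j^*$ is interior to $\Theta$, and it is the only $\theta$ with $\lambda_{0,j}(\theta)=\lambda_{0,j}(\theta_j^*)$ a.s. The variables $Y_{0,j}$ and $\nabla\ell_{0,j}(\theta_j^*)$ are square integrable. The supremum of $\|\nabla^2\ell_{0,j}\|$ over some neighborhood of $\theta_j^*$ is integrable, and $J_j=-\mathbb E\nabla^2\ell_{0,j}(\theta_j^*)$ is positive definite.

**(H4):** For every $s$ close enough to $1$, there is $\theta\in\Theta$ with $f(\cdot;\theta)=s\,f(\cdot;\theta_j^*)$.

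Condition (H1) is the geometric case of the Lipschitz conditions of Diop and Kengne. Condition (H3) collects the usual requirements for the Poisson QMLE (Ahmad and Francq, 2016); its integrability conditions follow from (H1) when the fourth moment is finite. An INGARCH model satisfies (H4) at interior points: multiply the intercept and the coefficients of the past counts by $s$.

The moment index is
$$p=\sup\{q:\ \mathbb EY_{0,j}^q<\infty\text{ for all }j\}\in[2,\infty].$$
A set $\mathcal N$ of integers has *logarithmic density one* if $(\log N)^{-1}\sum_{n\le N,\,n\in\mathcal N}1/n\to1$.

## 3 Estimation procedure and main results

### 3.1 Penalized contrast and slope heuristic

Set $\widehat\lambda_t(\theta)=f(Y_{t-1},\dots,Y_1,0,\dots;\theta)$ and $\widehat L_n(T,\theta)=\sum_{t\in T}\big(Y_t\log\widehat\lambda_t(\theta)-\widehat\lambda_t(\theta)\big)$. Let $u_n\ge1$ be a non-decreasing sequence of integers with $u_n=n^{o(1)}$. Diop and Kengne take $u_n=1$ in their theory and $u_n=[(\log n)^2]$ in their applications. Define
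$$Q_n(K)=2\max\sum_{k=1}^K\widehat L_n(T_k,\theta_k).$$
The maximum is over $(\theta_k)\in\Theta^K$ and over the partitions of $(0,n]$ into $K$ intervals of length at least $u_n$. For a penalty $\kappa$, the selected number of segments is any
$$\widehat K_n(\kappa)\in\operatorname*{argmax}_{1\le K\le K_{\max}}\{Q_n(K)-\kappa K\}.$$
Given $1\le K_0<K_{\max}$, the slope heuristic has two steps.

1. Let $\widehat\kappa_n$ be twice the least squares slope of the points $(K,Q_n(K))$, $K_0\le K\le K_{\max}$.
2. Return $\widehat K_n(\widehat\kappa_n)$.

### 3.2 Asymptotic behavior

We begin with the critical exponent for deterministic penalties.

**Theorem 3.1.** *Assume (H1)–(H4), and let $K_{\max}\ge K^*$ be fixed.*

1. *If $\kappa_n=o(n)$ and $\kappa_n\ge n^\delta$ for some $\delta>1/p$, then $\mathbb P(\widehat K_n(\kappa_n)=K^*)\to1$.*
2. *If $K^*=1$, $K_{\max}\ge3$ and $\kappa_n\le n^\delta$ for some $0<\delta<1/p$, then $\liminf_n\mathbb P(\widehat K_n(\kappa_n)=1)=0$.*

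The next theorem is the lower bound. It shows that no moment condition of finite order makes the slope heuristic consistent.

**Theorem 3.2.** *Assume (H1)–(H4), $K^*=1$ and $p<\infty$. For every $\varepsilon>0$ there is an integer $K_\varepsilon$ such that, for infinitely many $n$,*
$$\mathbb P\Big(\widehat K_n(\widehat\kappa_n)>1\ \text{ for all }K_\varepsilon\le K_{\max}\le n/u_n\text{ and all }1\le K_0<K_{\max}\Big)\ge1-\varepsilon .$$

In particular $K_0$ may be chosen from the data. If $K_{\max}\to\infty$ at any admissible rate, then $\liminf_n\mathbb P(\widehat K_n(\widehat\kappa_n)=1)=0$. The proof also works with any other constant in place of the factor two.

When all moments exist, the conclusion is reversed.

**Theorem 3.3.** *Assume (H1)–(H4), $p=\infty$ and $u_n=1$. Let $K^*\le K_0<K_{\max}$ be fixed, with $K_{\max}-K_0$ even.*

1. *There is a set $\mathcal N$ of logarithmic density one such that $\mathbb P(\widehat K_n(\widehat\kappa_n)=K^*)\to1$ as $n\to\infty$ in $\mathcal N$.*
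2. *If the $P_\lambda$ are Poisson distributions, or have a common bounded support, the convergence holds along all integers.*

Proposition 4.2 shows that $\mathcal N$ cannot be removed from part 1, even if $\mathbb E\exp(Y_0^\gamma)<\infty$ for all $\gamma<1$.

**Remark 3.4.** Part 2 of Theorem 3.1 contradicts Theorem 3.1 of Diop and Kengne (2019) as stated in the arXiv version; Section 4.2 gives a concrete case. To exclude $K>K^*$, their proof appeals to their Lemma 6.1. That lemma controls the effect of the initial values, but not the gain obtained by optimizing over spurious segments.

**Remark 3.5.** Polynomially decaying memory is not covered here. The constant $K_\varepsilon$ is not explicit, and we do not prove Theorem 3.3 for $u_n\to\infty$.

## 4 Some examples

### 4.1 Poisson INGARCH and binary models

Consider the recursion
$$\lambda_t=\omega+\phi Y_{t-1}+\beta\lambda_{t-1},\qquad \theta=(\omega,\phi,\beta).\tag{4.1}$$
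Condition (H1) holds on any box $[\omega_-,\omega_+]\times[0,\phi_+]\times[0,\beta_+]$ with $\omega_->0$ and $\phi_++\beta_+<1$. At interior points the identifiability conditions in (H3) are classical (Ahmad and Francq, 2016).

For Poisson counts $p=\infty$; see Doukhan *et al.* (2012) or Proposition 4.1 below. Part 2 of Theorem 3.3 therefore applies. It also applies to binary INARCH models whose conditional means stay in a compact subset of $(0,1)$.

### 4.2 Negative binomial INGARCH models

Let $P_\lambda$ be the Poisson distribution with random mean $\lambda\xi$, where $\xi$ is gamma with shape $r$ and mean one. This is the negative binomial family with fixed $r$, and it satisfies (H2). Its moment index solves the equation of Kesten (1973). Integer moments are discussed by Aknouche and Francq (2021); we include a short proof for real orders.

**Proposition 4.1.** *In (4.1), assume $\phi>0$ and $\mathbb E(\phi\xi+\beta)^2<1$. Then $p$ is finite, and it is the unique root in $(2,\infty)$ of $\mathbb E(\phi\xi+\beta)^p=1$. In the Poisson case $\xi\equiv1$, we have $p=\infty$.*

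Thus Theorem 3.2 applies for every finite $r$, for instance whenever $\mathbb E(\phi\xi+\beta)^4<1$. When $p$ is large, the failure may need very large samples to appear.

For a small value of $p$, take the INARCH(1) model with $r=1$ and $\phi=0.6$. Here $\nabla\log\lambda_t$ is bounded near $\theta^*$, so two moments suffice for (H3). Since $\mathbb E(\phi\xi)^2=0.72$ and $\mathbb E(\phi\xi)^3=1.296$, we have $2<p<3$.

This series satisfies the hypotheses of the consistency theorem of Diop and Kengne. Yet the three penalties of their simulations, $\log n$, $n^{1/3}$ and $\widehat\kappa_n$, are all inconsistent, the last one for large $K_{\max}$.

### 4.3 Independent counts

Let $K^*=1$, $u_n=1$ and $f(y;\theta)=\theta\in[\underline c,\bar c]$. Let the $Y_t$ be i.i.d. with finite variance and mean $\theta^*$, where $0<\underline c<\theta^*<\bar c<\mathbb E(Y_0\mid Y_0>0)$. Then (H1)–(H4) hold, with $P_\lambda$ a mixture of $\delta_0$ and the law of $Y_0$ given $Y_0>0$.

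**Proposition 4.2.**

1. *Let $\mathbb P(Y_0>y)$ be regularly varying with index $-p$, $p>2$. Take $K_{\max}=2k+1$ and $K_0=2k-1$, with $k\ge2$. Then*
$$\widehat K_n(\widehat\kappa_n)\xrightarrow{\ \mathcal D\ }1+2\,\mathrm{Binomial}(k-1,2^{-p}).$$
2. *There is a distribution with $\mathbb E\exp(Y_0^\gamma)<\infty$ for all $\gamma<1$ such that $\limsup_n\mathbb P(\widehat K_n(\widehat\kappa_n)>1)\ge e^{-1}$ for all fixed $3\le K_0<K_{\max}$.*

In part 1 with $K_{\max}=15$ and $p=3$, the probability of a correct answer tends to $(7/8)^6\approx0.45$.

## 5 Proofs of the main results

The letters $C$ and $c$ stand for positive constants that may change from line to line. We write "w.h.p." for "with probability tending to one".

### 5.1 Preliminaries

When a single regime is considered we drop the index $j$. We write $\lambda_t=\lambda_t(\theta^*)$ and $\bar\lambda_t=\sup_\theta\lambda_t(\theta)$. Let $F_\lambda^{-1}$ be the quantile function of $P_\lambda$. After enlarging the probability space, $Y_t=F_{\lambda_t}^{-1}(U_t)$, where $U_t$ is uniform and independent of $\mathcal F_{t-1}$, and $\mathcal F_t=\sigma(Y_s,U_s:s\le t)$.

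Choose $\rho\in(0,1)$ such that $\alpha_k^{(i)}\le C\rho^k$ and $\sum_k\alpha_k^{(0)}\rho^{-k}\le1$. Set
$$R_t=\sum_{k\ge0}\rho^kY_{t-k},\qquad g_t(\theta)=Y_t\log\frac{\lambda_t(\theta)}{\lambda_t}-\lambda_t(\theta)+\lambda_t,\qquad G(\theta)=\mathbb Eg_0(\theta).$$
By (H1), uniformly in $\theta$,
$$\bar\lambda_t\le C(1+R_{t-1}),\qquad |g_t|+\|\nabla g_t\|\le C(1+R_t)^2,\qquad\|\nabla^2g_t\|\le C(1+R_t)^3.\tag{5.1}$$
The variable $Z_t=Y_t\log(\bar\lambda_t/\lambda_t)+\lambda_t$ is non-negative. Since $\log x\le x-1$,
$$\sup_\theta g_t(\theta)\le Z_t,\qquad \mathbb E(Z_t\mid\mathcal F_{t-1})\le\bar\lambda_t.\tag{5.2}$$

The *gain* of an interval $I$ is $S(I)=\max_\theta S(I,\theta)$, where $S(I,\theta)=\sum_{t\in I}g_t(\theta)$. It is non-negative, and subadditive over disjoint intervals. Let $\Gamma^u(B)$ be the largest gain of an interval $I\subset B$ with $|I|\ge u$, or zero if there is none, and let $\Gamma=\Gamma^1$. With the same constraints as in $Q_n(K)$, put
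$$\Delta_n(K)=\max\sum_{k=1}^K\sum_{j=1}^{K^*}S_j(T_k\cap T_j^*,\theta_k).$$

The non-empty sets $T_k\cap T_j^*$ are called *pieces*. In each $T_j^*$ choose a longest piece, the *main piece*; its length is at least $|T_j^*|/K$. The segment $T_{k(j)}$ containing it is a *main segment*. Clearly $k(1)\le\dots\le k(K^*)$.

**Lemma 5.1.**

(a) *There is a random $Q_n^0$ such that $\max_K|Q_n(K)-Q_n^0-2\Delta_n(K)|=O_P(1)$.*

(b) *$G(\theta)\le-c_0\|\theta-\theta^*\|^2$ for some $c_0>0$, and $S((0,n])=O_P(1)$.*

(c) *For fixed $K<K^*$, $\Delta_n(K)\le-cn$ w.h.p. For fixed $K\ge K^*$ and large $n$, $\Delta_n(K)\ge0$, and an optimal configuration satisfies $\theta_{k(j)}\to\theta_j^*$ in probability. In particular the $k(j)$ are distinct w.h.p.*

*Proof.* (a) For $t\in T_j^*$, (H1) shows that $\sup_\theta|\widehat\lambda_t(\theta)-\lambda_{t,j}(\theta)|$ has $L^2$ norm at most $C\rho^{t-t_{j-1}^*}$. The corresponding terms of the quasi-likelihood differ by at most $1+Y_t/\underline c$ times this supremum. The sum of these differences has bounded expectation. Take $Q_n^0=2\sum_j\sum_{t\in T_j^*}\ell_{t,j}(\theta_j^*)$.

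(b) The function $G$ is continuous. It is negative for $\theta\neq\theta^*$, because $\lambda\log(\mu/\lambda)-\mu+\lambda<0$ for $\mu\ne\lambda$. At $\theta^*$ it has value zero, gradient zero and Hessian $-J$. This gives the first claim.

By (5.1) and the uniform ergodic theorem,
$$\max_{I\subset(0,n]}\sup_\theta\big|S(I,\theta)-|I|G(\theta)\big|=o_P(n).\tag{5.3}$$
So the maximizer of $S((0,n],\cdot)$ tends to $\theta^*$. On a small neighborhood of $\theta^*$ the Hessian is at most $-nJ/2$ w.h.p. The gradient at $\theta^*$ is a square integrable martingale, hence $O_P(\sqrt n)$. Taylor's formula gives the second claim.

(c) By (5.3) and (b), uniformly over configurations, the total gain is at most
$$-cn\sum_j\|\theta_{k(j)}-\theta_j^*\|^2+o_P(n).$$
If $K<K^*$, then $k(j)=k(j+1)$ for some $j$, and the sum is bounded below. If $K\ge K^*$, a refinement of the true partition with the true parameters has gain zero. ∎

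**Lemma 5.2.** *Let $\sigma\geq0$ be a bounded stopping time. There is a process $Y'$ such that $(Y'_{\sigma+i})_{i\in\mathbb Z}$ has the law of $Y$ and is independent of $\mathcal F_\sigma$, and such that $D_t=\sum_{k\ge0}\rho^k|Y_{t-k}-Y'_{t-k}|$ satisfies*
$$\mathbb E(D_{\sigma+i}\mid\mathcal F_\sigma)\le(i+1)\rho^i(R_\sigma+\mathbb ER_0),\qquad i\ge0.$$

*Proof.* Take for $(Y'_{\sigma+i})_{i\le0}$ an independent copy of $(Y_i)_{i\le0}$, and continue with the same variables $U_{\sigma+i}$, $i\geq1$. By stochastic ordering,
$$\mathbb E|F_\lambda^{-1}(U)-F_{\lambda'}^{-1}(U)|=|\lambda-\lambda'|.$$
Let $d_i$ be the mean of $|Y_{\sigma+i}-Y'_{\sigma+i}|$ given both pasts at time $\sigma$. Then $d_i\le\rho^iD_\sigma$ for $i\le0$, and $d_i\le\sum_k\alpha_k^{(0)}d_{i-k}$ for $i\ge1$. By induction, $d_i\le\rho^iD_\sigma$ for all $i$.

Hence $D_{\sigma+i}$ has conditional mean at most $(i+1)\rho^iD_\sigma$. Finally $D_\sigma\le R_\sigma+R'_\sigma$. ∎

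### 5.2 Proof of Theorem 3.1

We first bound the gain of the intervals that contain no large count.

**Lemma 5.3.** *Let $y=y_n\ge1$ and $e_t=\mathbb E((Y_t-y)^+\mid\mathcal F_{t-1})$. W.h.p., every interval $I\subset(0,n]$ on which $Y_t\le y$ satisfies $S(I)\le Cy\log n+\sum_{t\in I}e_t$.*

*Proof.* Write $\mu=\lambda_t(\theta)$ and $w=\min(Y_t,y)/y$. By convexity, $(\mu/\lambda_t)^w\le1+w(\mu/\lambda_t-1)$. The conditional mean of $w$ is $(\lambda_t-e_t)/y$, so
$$\mathbb E\big((\mu/\lambda_t)^w\mid\mathcal F_{t-1}\big)\le\exp\{(\mu-\lambda_t+e_t)/y\}.\tag{5.4}$$
Let $g_t^y$ be $g_t$ with the factor $Y_t$ replaced by $\min(Y_t,y)$. By (5.4), $\exp\{y^{-1}\sum_{t\in I}(g_t^y(\theta)-e_t)\}$ has mean at most one.

Apply Markov's inequality and a union bound over all intervals and over an $n^{-2}$-net of $\Theta$. The net has $O(n^{2d})$ points. By (5.1), $\sum_{t\le n}\sup_\theta\|\nabla g_t\|\le n^2$ w.h.p., so passing from the net to $\Theta$ costs at most $1$. ∎

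**(1.)** *Proof of part 1.* Choose $q\in(1/\delta,p)$; then $q>1$. Take $y=n^{1/q}$. W.h.p. $\max_{t\le n}Y_{t,j}\le y$, and $\mathbb E\sum_{t\le n}e_t\le Cny^{1-q}=Cy$. Lemma 5.3 gives
$$\Gamma_j((0,n])=O_P(n^{1/q}\log n)=o_P(\kappa_n).$$
A partition has at most $K+K^*$ pieces, so $0\le\Delta_n(K)=o_P(\kappa_n)$ for $K\ge K^*$. Parts (a) and (c) of Lemma 5.1 complete the proof.

**(2.)** *Large counts force a large gain.* Now let $K^*=1$, and set
$$b=\max(u_n,\lceil(\log n)^2\rceil),\qquad\Gamma_n^\circ=\Gamma^{u_n}((u_n,n-u_n]),\qquad M_n=\max_{0\le t\le n}R_t.$$
We claim that
$$M_n\le C\Gamma_n^\circ+O_P(b).\tag{5.5}$$

Since $\alpha<1$, (H4) provides $s>1$ with $\log s>\alpha(s-1)$. For $I=(a,t]$, (H1) gives $\sum_I\lambda_v\le\alpha\sum_IY_v+C(|I|+R_a)$. Therefore
$$S(I)\ge\log s\sum_IY_v-(s-1)\sum_I\lambda_v\ge c\sum_IY_v-C(|I|+R_a).$$
If $I\subset(b,n-b]$ and $b\le|I|\le3b$, it follows that
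$$\sum_IY_v\le C(\Gamma_n^\circ+b+R_a).\tag{5.6}$$

Let $4b\le t\le n-b$. Applying (5.6) to $(t-3b,t]$ shows that the sum of $R_v$ over this interval is at most $C(\Gamma_n^\circ+b+M_n)$. So some $a\in(t-3b,t-2b]$ has $R_a\le C(\Gamma_n^\circ+b+M_n)/b$. Applying (5.6) to $(a,t]$ now gives
$$R_t\le R_a+\sum_{(a,t]}Y_v\le C(\Gamma_n^\circ+b)+CM_n/b.$$
The sum of $R_t$ over the remaining $O(b)$ indices is $O_P(b)$. Since $b\to\infty$, (5.5) follows.

**(3.)** *Proof of part 2.* Choose $\delta'>\delta$ and $q$ with $p<q<1/\delta'$. There are arbitrarily large $y$ with $\mathbb P(Y_0>y)\ge y^{-q}$, since otherwise $p\geq q$. For such $y$ take $n=[y^{1/\delta'}]$.

Lemma 5.2 at the times $(i-1)b$ gives
$$\mathbb E\big|\mathbb P(Y_{ib}>y\mid\mathcal F_{(i-1)b})-\mathbb P(Y_0>y)\big|\le Cb\rho^b.$$
By induction on $i$,
$$\mathbb P\Big(\max_{i\le n/b}Y_{ib}\le y\Big)\le(1-y^{-q})^{[n/b]}+Cn\rho^b\to0.$$
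Together with (5.5), this shows that for every $0<\delta<1/p$,
$$\Gamma_n^\circ/n^\delta\to\infty\quad\text{in probability along a subsequence.}\tag{5.7}$$

Isolating the interval that attains $\Gamma_n^\circ$ gives an admissible partition into three segments. By Lemma 5.1,
$$Q_n(3)-Q_n(1)\ge2\Gamma_n^\circ-O_P(1).\tag{5.8}$$
Along the subsequence this exceeds $2\kappa_n$ w.h.p. ∎

### 5.3 Proof of Theorem 3.2

The following lemma says that a level which is often not reached on a fixed fraction of the sample is reached only a bounded number of times on the whole sample. It may be applied along any sequence of values of $n$.

**Lemma 5.4.** *Fix $\eta,\zeta>0$. Let $u\ge1$, $x\ge0$, $(\log n)^2\le b\le n$ and $\zeta n\le h\le n$ depend on $n$, and assume that $\mathbb P(\Gamma^u((0,h])\le x)\ge\eta$. Define $\sigma_0=0$ and*
$$\sigma_{i+1}=\inf\{t>\sigma_i+b:\ \Gamma^u((\sigma_i+b,t])>x+1\}.$$
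*Then $N=\#\{i\geq0:\sigma_i\le n\}$ is $O_P(1)$.*

*Proof.* Fix $i$ and apply Lemma 5.2 at $\sigma=\min(\sigma_i,n)$. Primes refer to quantities computed from $Y'$. By (H1),
$$\sup_\theta|g_t-g_t'|\le C(1+R_t+R_t')D_t.$$
On $B=(\sigma+b,\sigma+b+h]$, all $R_t$ and $R_t'$ are at most $n^2$ w.h.p. Also $\mathbb ER_\sigma\le Cn$, so $\mathbb E\sum_{t\in B}D_t\le Cnb\rho^b=o(n^{-3})$. Hence $\Gamma^u(B)\le\Gamma'^u(B)+1$ w.h.p.

The event $\{\Gamma'^u(B)\le x\}$ is independent of $\mathcal F_\sigma$ and has probability at least $\eta$. Therefore
$$\mathbb P(\sigma_i\le n,\ \sigma_{i+1}>\sigma_i+h)\ge\eta\,\mathbb P(\sigma_i\le n)-o(1).$$
At most $1+1/\zeta$ of the events on the left can occur together. Summing over $i<k$ gives $\limsup_n\mathbb P(\sigma_k\le n)\le(1+1/\zeta)/(\eta k)$. ∎

We keep the notations $b$, $\Gamma_n^\circ$ and $M_n$ of Section 5.2. Fix $0<\delta<1/p$ and $\eta=\varepsilon/3$.

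**(1.)** *Choice of the sample sizes.* Let $x_n$ be an $\eta$-quantile of $\Gamma_n^\circ$, so that $\mathbb P(\Gamma_n^\circ<x_n)\le\eta\le\mathbb P(\Gamma_n^\circ\le x_n)$. By (5.7), $x_n/n^\delta$ is unbounded. We restrict $n$ to the large record times of this sequence. For these,
$$x_n\ge n^\delta,\qquad x_m\le(m/n)^\delta x_n\quad(m\le n).$$

Take $m=[128^{-1/\delta}n]$ and $h=m-2u_m$. Since $u_m\le u_n$, stationarity gives
$$\mathbb P\big(\Gamma^{u_n}((0,h])\le x_n/128\big)\ge\mathbb P(\Gamma_m^\circ\le x_m)\ge\eta.$$
So Lemma 5.4 applies with $u=u_n$ and $x=x_n/128$.

**(2.)** *Few segments have a large gain.* Consider any admissible partition of $(0,n]$. Its segments are of three kinds.

- A segment that meets none of the intervals $[\sigma_i,\sigma_i+b]$ has gain at most $x+1$, by definition of the $\sigma_i$.

- The segments contained in $(\sigma_i,\sigma_i+b]$ have total gain at most $V_i=\sum_{t=\sigma_i+1}^{\sigma_i+b}Z_t$. On $\{\sigma_i\le n\}$, (5.1), (5.2) and Lemma 5.2 give $\mathbb E(V_i\mid\mathcal F_{\sigma_i})\le C(b+R_{\sigma_i})$. By Markov's inequality, $V_i\le O_P(1)(b+M_n)$ on this event.

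- Every other segment contains some $\sigma_i$ or $\sigma_i+b$, so there are at most $2N$ of them. Each has gain at most $\Gamma_n^\circ+\sum_{t\le2u_n}Z_t+\sum_{t>n-2u_n}Z_t=\Gamma_n^\circ+O_P(b)$, the sums being over $t\in(0,n]$. Indeed, either its intersection with $(u_n,n-u_n]$ has length at least $u_n$, or it lies within $2u_n$ of an end of the sample.

With (5.5) and $N=O_P(1)$, we obtain
$$\Delta_n(K)\le K(x+1)+O_P(1)(\Gamma_n^\circ+b),$$
where the $O_P(1)$ term does not depend on $K$. So there is a constant $A$ such that, for large $n$ and with probability at least $1-2\eta$,
$$\Gamma_n^\circ\ge x_n\ge n^\delta\quad\text{and}\quad0\le\Delta_n(K)\le(K/64+A)\Gamma_n^\circ\ \text{ for all }K\le n/u_n.\tag{5.9}$$

**(3.)** *The slope is too small.* We use two elementary facts about the least squares slope of a sequence on $L\ge2$ consecutive integers.

- It is a convex combination of the increments of the sequence.
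- If the values lie in an interval of length $H$, its modulus is at most $H\,(L^2/8)\big/\big(L(L^2-1)/12\big)\le2H/L$.

In an optimal partition into $K$ segments, some pair of adjacent segments has total gain at most $2\Delta_n(K)/(K-1)$. Merging this pair shows that
$$\Delta_n(K)-\Delta_n(K-1)\le2\Delta_n(K)/(K-1).$$

Let $\Delta^*=\max_{K\le K_{\max}}\Delta_n(K)$. The slope of $\Delta_n$ on $[K_0,K_{\max}]$ is at most $4\Delta^*/K_{\max}$. This follows from the first fact if $K_0\ge K_{\max}/2$, and from the second otherwise.

By Lemma 5.1(a), on the event (5.9) and for $K_{\max}\ge K_\varepsilon:=\max(3,\lceil64A\rceil)$,
$$\widehat\kappa_n\le\frac{16\Delta^*}{K_{\max}}+O_P(1)\le\frac12\Gamma_n^\circ+O_P(1).$$
The $O_P(1)$ term is uniform in $K_0$ and $K_{\max}$. By (5.8), for large $n$ and with probability at least $1-3\eta$, we have $Q_n(3)-Q_n(1)>2\widehat\kappa_n$ for all these windows. ∎

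### 5.4 Proof of Theorem 3.3

For one regime, define
$$\Xi(I)=\sup_\theta\|\nabla S(I,\theta)-|I|\nabla G(\theta)\|,\qquad X(I)=\frac{\Xi(I)^2}{2c_0|I|},\qquad W_t=\max_{I\ni t,\ |I|\le n}X(I).$$
Since $S(I,\theta^*)=G(\theta^*)=0$, the mean value theorem and Lemma 5.1(b) give
$$S(I,\theta)\le\Xi(I)\|\theta-\theta^*\|-c_0|I|\,\|\theta-\theta^*\|^2\le X(I)-\tfrac{c_0}2|I|\,\|\theta-\theta^*\|^2.\tag{5.10}$$
Two lemmas are needed.

**Lemma 5.5.** *Assume $p=\infty$. For every $q\ge2$,*
$$\Big\|\max_{I\subset(0,L]}\Xi(I)\Big\|_q\le C_q\sqrt L,\qquad\mathbb EW_t^q\le C_q\log n.$$
*Consequently $\mathbb E\Gamma((0,n])\le\mathbb E\max_{I\subset(0,n]}X(I)=O(n^\epsilon)$ for every $\epsilon>0$.*

*Proof.* Let $\psi_t$ be a first or second partial derivative of $g_t$ at a point $\theta$. Apply Lemma 5.2 with $\sigma=0$. By (H1), $|\psi_i-\psi_i'|\le C(1+R_i+R_i')^3D_i$.

The variables $D_i$ decay geometrically in $L^1$ and are bounded in every $L^q$. By Hölder's inequality,
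$$\|\mathbb E(\psi_i\mid\mathcal F_0)-\mathbb E\psi_0\|_q\le\|\psi_i-\psi_i'\|_q\le C\rho_q^i$$
for some $\rho_q<1$, uniformly in $\theta$. Write
$$\psi_t-\mathbb E\psi_0=\sum_{i\ge0}\{\mathbb E(\psi_t\mid\mathcal F_{t-i})-\mathbb E(\psi_t\mid\mathcal F_{t-i-1})\}.$$
For each $i$, the terms are martingale differences in $t$, with $L^q$ norm $O(\rho_q^i)$. The inequalities of Doob and Burkholder give $\|\max_{k\le L}|\sum_{t\le k}(\psi_t-\mathbb E\psi_0)|\|_q\le C\sqrt L$.

For $q>d$, Sobolev's inequality $\sup_\Theta|\varphi|^q\le C\int_\Theta(|\varphi|^q+\|\nabla\varphi\|^q)$ then yields the first bound. Smaller values of $q$ follow.

The intervals containing $t$ with length in $[2^i,2^{i+1})$ all lie in one interval of length $2^{i+2}$. So the maximum of $X(I)$ over them has bounded $q$th moment. Summing over $i\le\log_2n$ gives the second bound. Finally $\mathbb E\max_{t\le n}W_t\le(C_qn\log n)^{1/q}$. ∎

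**Lemma 5.6.** *$\log n=O_P(\Gamma((0,n]))$.*

*Proof.* Fix a large $A$. By (5.1) and (H2), there is $\pi\in(0,1)$ such that $\mathbb P(Y_{t+1}=0\mid\mathcal F_t)\ge\pi$ whenever $R_t\le A$. A zero count decreases $R_t$.

Put $L=[\log n/(2\log(1/\pi))]$. On $\{R_a\le A\}$, the next $L$ counts are all zero with conditional probability at least $n^{-1/2}$.

Consider the times $a=iL$, $0\le i<[n/L]$. Except with probability $2\mathbb ER_0/A$, at least half of them satisfy $R_a\le A$. The probability that this happens and none of them is followed by $L$ zeros is at most $(1-n^{-1/2})^{[n/L]/2}\to0$.

By (H4) with $s<1$, a run of $L$ zeros has gain at least $(1-s)\underline cL$. Since $A$ is arbitrary, the lemma follows. ∎

Set $\Gamma_n=\max_j\Gamma_j((0,n])$. By the two lemmas, $\log n=O_P(\Gamma_n)$ and $\Gamma_n=o_P(n)$.

**(1.)** *An upper bound on the contrast.* We show that, for fixed $m\ge0$,
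$$\Delta_n(K^*+m)\le(m-1)^+\,\Gamma_n+o_P(\Gamma_n).\tag{5.11}$$
Take an optimal configuration. By Lemma 5.1(c) we may assume that the main segments are distinct, so that $m$ segments are not main.

Call a piece *free* if it is not a main piece and contains no endpoint of its regime $T_j^*$. By (5.10) and Lemma 5.5, a main piece contributes at most $O_P(1)$. A piece containing an endpoint $t$ contributes at most $W_t=O_P(\sqrt{\log n})$.

A free piece is a whole segment, which is not main, and it contributes at most $\Gamma_n$. This proves (5.11), unless $m\ge1$ and all $m$ non-main segments are free.

In that case, suppose that a free segment lies to the left of the main piece of its regime $j$; the other side is symmetric. Let $T_k$ be the leftmost free segment of this regime. The part of $T_j^*$ before $T_k$ is then a single piece $(t_{j-1}^*,t_{j-1}^*+l]$ with $l\ge1$. It belongs to $T_{k-1}$, which is not free and hence is main.

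Since $T_{k-1}$ precedes $T_{k(j)}$ and contains $t_{j-1}^*+1$, we have $j\ge2$ and $k-1=k(j-1)$. So $\theta_{k-1}$ is close to $\theta_{j-1}^*$, and at distance at least $c$ from $\theta_j^*$. Put $t=t_{j-1}^*+1$. By (5.10), this piece and $T_k$ together contribute at most
$$W_t+\max_{l\ge1}(W_{t+l}-cl).$$
Lemma 5.5 with $q=4$ gives
$$\mathbb P\Big(\max_{l\ge1}(W_{t+l}-cl)>\sqrt{\log n}\Big)\le\sum_{l\ge1}\frac{C\log n}{(\sqrt{\log n}+cl)^4}\to0.$$
Only $m-1$ free segments remain, and (5.11) follows.

**(2.)** *A lower bound on the increments.* Let $\zeta=\min_j(\tau_j^*-\tau_{j-1}^*)/(4K_{\max})$ and $h=[\zeta n]$. Suppose that, along a sequence of values of $n$, the following stability property holds.

**(S):** For each $j$ and all deterministic intervals $B_n\subset(0,n]$ of length $h$, $\Gamma_j(B_n)/\Gamma_j((0,n])\to1$ in probability.

We show that, along this sequence and for $K^*\le K\le K_{\max}$,
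$$\Delta_n(K+2)\ge\Delta_n(K)+\Gamma_n-o_P(\Gamma_n).\tag{5.12}$$

Take an optimal configuration with $K$ segments, and a regime $j$ attaining $\Gamma_n$. Its main piece has length at least $3h$. So it contains, away from its endpoints, one of the boundedly many blocks $((i-1)h,ih]$. By (S), this block contains an interval $I$ with $S_j(I)=(1-o_P(1))\Gamma_n$.

Make $I$ a new segment, and keep the parameter $\theta_{k(j)}$ on both sides. The total gain increases by $S_j(I)-S_j(I,\theta_{k(j)})$. It remains to bound the subtracted term.

The original configuration has non-negative gain, and each piece contributes at most $\Gamma_n$. Applying (5.10) to the main piece gives $n\|\theta_{k(j)}-\theta_j^*\|^2\le C\Gamma_n+O_P(1)$. By (5.10) and Lemma 5.5,
$$S_j(I,\theta_{k(j)})\le\Xi(I)\|\theta_{k(j)}-\theta_j^*\|=O_P(\sqrt{\Gamma_n}).$$
This proves (5.12).

**(3.)** *Consistency under (S).* The window has an odd number of points. Its least squares slope is therefore a convex combination of the slopes of the chords symmetric about its center, and these chords have even length. By (5.12), the slope of $\Delta_n$ is at least $(1/2-o_P(1))\Gamma_n$. With Lemma 5.1 and (5.11),
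$$(2-o_P(1))\Gamma_n\le\widehat\kappa_n=O_P(\Gamma_n).$$
For $m\ge1$, (5.11) and $\Delta_n(K^*)\ge0$ now give
$$Q_n(K^*+m)-Q_n(K^*)-m\widehat\kappa_n\le-(2-o_P(1))\Gamma_n.$$
This excludes $K>K^*$. Since $\widehat\kappa_n=o_P(n)$, Lemma 5.1(c) excludes $K<K^*$.

**(4.)** *Proof of part 1.* Let $v(n)=\sum_j\mathbb E\log(1+\Gamma_j((0,n]))$. This function is non-decreasing, and $v(n)=o(\log n)$ by Lemma 5.5 and Jensen's inequality. By stationarity,
$$\sum_j\mathbb E\log\frac{1+\Gamma_j((0,n])}{1+\Gamma_j(B_n)}=v(n)-v(h),$$
and the logarithms are non-negative. With Lemma 5.6, (S) holds along any sequence on which $v(n)-v(h)\to0$.

Choose $k$ with $2^{-k}\le\zeta$. For $i\geq k$ and $2^i\le n<2^{i+1}$, we have $v(n)-v(h)\le v(2^{i+1})-v(2^{i-k})$. Telescoping gives
$$\sum_{2^k\le n\le N}\frac{v(n)-v([\zeta n])}n\le(k+1)\,v(2N)=o(\log N).$$
A non-negative sequence whose logarithmic means tend to zero converges to zero along a set of logarithmic density one. This proves part 1.

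**(5.)** *Two properties of Poisson and bounded counts.* Let $Y\sim P_\lambda$, $\mu\in\Lambda$, $w=|\log(\mu/\lambda)|$ and $g=Y\log(\mu/\lambda)-\mu+\lambda$. There are constants $\nu,C>0$ such that, for all $z,z'\ge0$,
$$\mathbb Ee^{\nu g}\le1,\qquad\mathbb P(g>z'+z)\le Ce^{-z/(2+2w)}\,\mathbb P(g>z').\tag{5.13}$$

If the counts are bounded by $y$, the first inequality is (5.4) with $\nu=1/y$. The second holds because $g$ is bounded by a constant.

In the Poisson case $\mathbb Ee^g=1$. For $\mu\neq\lambda$, write $g=(Y-m)\log(\mu/\lambda)$, where the logarithmic mean $m$ satisfies $\sqrt{\lambda\mu}\le m\le(\lambda+\mu)/2$.

- If $\mu>\lambda$ and $l>m$, then $P_\lambda(l+1)/P_\lambda(l)=\lambda/(l+1)\le e^{-w/2}$.
- If $\mu<\lambda$ and $l<m$, then $P_\lambda(l-1)/P_\lambda(l)=l/\lambda\le(1+e^{-w})/2$.

Both bounds are at most $e^{-w/(2+2w)}$. Shifting by $[z/w]$ steps towards $m$ maps $\{g>z'+z\}$ into $\{g>z'\}$. This gives (5.13) with $C=e^{1/2}$.

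**(6.)** *Proof of part 2.* We verify (S) along all integers, for one regime. Fix $\epsilon,\eta>0$.

We first reduce $\Theta$ to a small net. W.h.p. $X(I)\le n^\epsilon$ for all $I\subset(0,n]$. If $L\le|I|<2L$, then by (5.10) the maximizer of $S(I,\cdot)$ lies within $Cn^{\epsilon/2}L^{-1/2}$ of $\theta^*$.

On this ball $\|\nabla S(I,\theta)\|\le Cn^{\epsilon/2}L^{1/2}$, because $\nabla G$ is Lipschitz and vanishes at $\theta^*$. Take a net of the ball with mesh $cn^{-\epsilon/2}L^{-1/2}$, for each dyadic $L\le n$. The union $\mathcal G$ of these nets is deterministic, and w.h.p.
$$|\mathcal G|\le Cn^{\epsilon d}\log n,\qquad S(I)\le1+\max_{\theta\in\mathcal G}S(I,\theta)\quad\text{for all }I\subset(0,n].\tag{5.14}$$

Let $x$ be an $\eta$-quantile of $\Gamma((0,h])$. Define the $\sigma_i$ as in Lemma 5.4, with $u=1$ and $b=\lceil(\log n)^2\rceil$. Put $z=2\epsilon d\,\nu^{-1}\log n$. For each fixed $i$, the following statements hold w.h.p. on $\{\sigma_i\le n\}$.

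(a) $S((a,t],\theta)\le z$ for all $\theta\in\mathcal G$, $\sigma_i\le a\le\sigma_i+b$ and $t>a$.

(b) If $i\ge1$, then $S((a,\sigma_i],\theta)\le x+1+z$ for all $\theta\in\mathcal G$ and $\sigma_{i-1}+b\le a<\sigma_i$.

For (a), the process $\exp\{\nu S((a,t],\theta)\}$ is a supermartingale in $t$ by (5.13). The maximal inequality bounds the probability of failure by $(b+1)|\mathcal G|e^{-\nu z}\to0$.

For (b), since $p=\infty$, there is a deterministic $w_n=o(\log n)$ such that $\max_{t\le n}\log(\bar\lambda_t/\underline c)\le w_n$ w.h.p. Work on the $\mathcal F_{t-1}$-measurable event where $\sigma_{i-1}+b<t\le\sigma_i$ and $\log(\bar\lambda_t/\underline c)\le w_n$. Put
$$z_t(\theta)=x+1-\max_{\sigma_{i-1}+b\le a<t}S((a,t-1],\theta)\ge0.$$
If $g_t(\theta)>z_t(\theta)$, then $\sigma_i=t$. Statement (b) fails with $\sigma_i=t$ only if $g_t(\theta)>z_t(\theta)+z$ for some $\theta\in\mathcal G$.

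Given $\mathcal F_{t-1}$, each of these last events is a half-line for $Y_t$. Their union is therefore the union of at most two of them. By (5.13), its conditional probability is at most
$$2Ce^{-z/(2+2w_n)}\,\mathbb P(\sigma_i=t\mid\mathcal F_{t-1}).$$
Taking expectations and summing over $t\le n$ bounds the probability of failure by $2Ce^{-z/(2+2w_n)}+o(1)\to0$.

Since $N=O_P(1)$, (a) and (b) hold w.h.p. for all $i$ with $\sigma_i\le n$. Let $(a,t]\subset(0,n]$ and $\theta\in\mathcal G$, and choose $i$ with $\sigma_i\le a<\sigma_{i+1}$.

- If $a\le\sigma_i+b$, then $S((a,t],\theta)\le z$ by (a).
- If $a>\sigma_i+b$ and $t<\sigma_{i+1}$, then $S((a,t],\theta)\le x+1$.
- Otherwise, split the interval at $\sigma_{i+1}$. Then (b) and (a) give $S((a,t],\theta)\le x+1+2z$.

By (5.14), $\Gamma((0,n])\le x+2+2z$ w.h.p. On the other hand, $\mathbb P(\Gamma(B_n)<x)\le\eta$. As $\epsilon$ and $\eta$ are arbitrary, $\Gamma((0,n])-\Gamma(B_n)=o_P(\log n)$. With Lemma 5.6, this is (S). ∎

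### 5.5 Proof of Proposition 4.1

Let $q\ge2$. Realize $Y_t$ as a Poisson variable with mean $\lambda_t\xi_t$, where the $\xi_t$ are independent copies of $\xi$. The bound on Poisson central moments gives
$$\|Y_t-\lambda_t\xi_t\|_q\le C(1+\|\lambda_t\|_q^{1/2}).$$
Together with Jensen's inequality, this shows that $Y_t\in L^q$ if and only if $\lambda_t\in L^q$.

Put $m_q=\|\phi\xi+\beta\|_q$. If the stationary $\lambda_t$ is in $L^q$, Jensen's inequality given $(\lambda_t,\xi_t)$ yields
$$\|\lambda_{t+1}\|_q\ge\|\omega+(\phi\xi_t+\beta)\lambda_t\|_q>m_q\|\lambda_t\|_q,$$
so $m_q<1$.

Conversely, let $m_q<1$ and start the recursion from a constant. The inequality
$$\|\lambda_{t+1}\|_q\le m_q\|\lambda_t\|_q+C(1+\|\lambda_t\|_q^{1/2})$$
shows that $\|\lambda_t\|_q$ stays bounded. By the monotone coupling, $\lambda_t$ converges in law to the stationary distribution. Fatou's lemma shows that this distribution has a finite $q$th moment.

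For gamma $\xi$, $m_q$ increases continuously and strictly to infinity. For $\xi\equiv1$, $m_q=\phi+\beta<1$ for all $q$. ∎

### 5.6 Proof of Proposition 4.2

Let $Y_{(1)}\ge Y_{(2)}\ge\cdots$ be the ordered sample, and $c_+=\log(\bar c/\theta^*)$.

**(1.)** *An expansion of the contrast.* Suppose that, along a sequence of values of $n$, there are $a_n\to\infty$ with $a_n\le n$, and $y\ge1$, such that
$$y\log n=o(a_n),\qquad n\mathbb P(Y_0>y)\le a_n^{1/5},\qquad n\mathbb E(Y_0-y)^+\le a_n^{6/5}.\tag{5.15}$$
We claim that, for fixed $K$,
$$\Delta_n(K)=c_+\sum_{1\le l\le(K-1)/2}Y_{(l)}+o_P(a_n).\tag{5.16}$$

Call an interval short if its length is at most $L=n/\sqrt{a_n}$. Here $S(I,\theta)=\log(\theta/\theta^*)\sum_I(Y_t-\theta^*)+|I|G(\theta)$, so
$$S(I)\le C\Big(\sum_I(Y_t-\theta^*)\Big)^2\Big/|I|.$$
By Doob's inequality, all other intervals have gain $O_P(\sqrt{a_n})$, uniformly.

By (5.15), w.h.p. the exceedances of $y$ are more than $2L$ apart from each other and from the ends of the sample. By Lemma 5.3, the short intervals without an exceedance have gain $o_P(a_n)$, uniformly. By subadditivity, a short interval with an exceedance at $t$ has gain at most $c_+Y_t+o_P(a_n)$.

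Segments of this last kind are neither first, nor last, nor adjacent to each other. So there are at most $(K-1)/2$ of them, which gives the upper bound in (5.16). For the lower bound, isolate those of the $[(K-1)/2]$ largest counts that exceed $y$, and use $S(\{t\})=c_+Y_t+O(1)$.

**(2.)** *Proof of part 1.* Choose $a_n$ with $n\mathbb P(Y_0>a_n)\to1$, and $y=a_n/(\log n)^2$. Potter's bounds and Karamata's theorem give (5.15). By (5.16), $\widehat\kappa_n=2c_+Y_{(k)}+o_P(a_n)$.

The vector $(Y_{(l)}/a_n)_{l\le k}$ converges in law to $(E_l^{-1/p})_{l\le k}$, where the $E_l$ are the arrival times of a unit Poisson process. Hence even values of $K$ are w.h.p. not selected.

Passing from $2l-1$ to $2l+1$ segments changes the penalized criterion by $2c_+(Y_{(l)}-2Y_{(k)})+o_P(a_n)$. Therefore
$$\frac{\widehat K_n(\widehat\kappa_n)-1}2\xrightarrow{\ \mathcal D\ }\#\{l<k:\ E_l/E_k<2^{-p}\}.$$
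The ratios $E_l/E_k$, $l<k$, are distributed as an ordered uniform sample. The limit is thus binomial.

**(3.)** *Proof of part 2.* Set $y_1=3$, $y_{k+1}=\lceil\exp(y_k^2)\rceil$ and $n_k=\lceil\exp(y_k/\log y_k)\rceil$. Let $\mathbb P(Y_0=y_k)=1/n_k$, and put the remaining mass at zero. Then $\mathbb E\exp(Y_0^\gamma)<\infty$ for all $\gamma<1$.

Along $n=n_k$, (5.15) holds with $a_n=y_k$ and $y=y_{k-1}$. With probability tending to $e^{-1}$, exactly one count exceeds $y_{k-1}$, and it equals $y_k$.

On this event, (5.16) gives $\Delta_n(K)=c_+y_k+o_P(y_k)$ for every $K\ge3$. So $\widehat\kappa_n=o_P(y_k)$, while $Q_n(3)-Q_n(1)=2c_+y_k+o_P(y_k)$. The value $K=1$ is therefore not selected. ∎

## References

Ahmad, A. and Francq, C. Poisson QMLE of count time series models. *Journal of Time Series Analysis* 37 (2016), 291–314.

Aknouche, A. and Francq, C. Count and duration time series with equal conditional stochastic and mean orders. *Econometric Theory* 37 (2021), 248–280.

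Arlot, S. Minimal penalties and the slope heuristics: a survey. *Journal de la Société Française de Statistique* 160 (3) (2019), 1–106.

Arlot, S. and Massart, P. Data-driven calibration of penalties for least-squares regression. *Journal of Machine Learning Research* 10 (2009), 245–279.

Bardet, J.-M., Kengne, W. and Wintenberger, O. Multiple breaks detection in general causal time series using penalized quasi-likelihood. *Electronic Journal of Statistics* 6 (2012), 435–477.

Baudry, J.-P., Maugis, C. and Michel, B. Slope heuristics: overview and implementation. *Statistics and Computing* 22 (2012), 455–470.

Birgé, L. and Massart, P. Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields* 138 (2007), 33–73.

Davis, R. A. and Liu, H. Theory and inference for a class of nonlinear models with application to time series of counts. *Statistica Sinica* 26 (2016), 1673–1707.

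Diop, M. L. and Kengne, W. Piecewise autoregression for general integer-valued time series. arXiv:1911.00989 (2019).

Doukhan, P., Fokianos, K. and Tjøstheim, D. On weak dependence conditions for Poisson autoregressions. *Statistics and Probability Letters* 82 (2012), 942–948.

Fearnhead, P. and Rigaill, G. Changepoint detection in the presence of outliers. *Journal of the American Statistical Association* 114 (2019), 169–183.

Garivier, A. and Lerasle, M. Oracle approach and slope heuristic in context tree estimation. arXiv:1111.2191 (2011).

Gnedenko, B. Sur la distribution limite du terme maximum d'une série aléatoire. *Annals of Mathematics* 44 (1943), 423–453.

Hoffmann-Jørgensen, J. Sums of independent Banach space valued random variables. *Studia Mathematica* 52 (1974), 159–186.

Kesten, H. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica* 131 (1973), 207–248.

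Lebarbier, E. Detecting multiple change-points in the mean of Gaussian process by model selection. *Signal Processing* 85 (2005), 717–736.

Mikosch, T. and Račkauskas, A. The limit distribution of the maximum increment of a random walk with regularly varying jump size distribution. *Bernoulli* 16 (2010), 1016–1038.

Wu, W. B. Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences* 102 (2005), 14150–14154.

Yao, Y.-C. Estimating the number of change-points via Schwarz' criterion. *Statistics and Probability Letters* 6 (1988), 181–189.

Yao, Y.-C. and Au, S. T. Least-squares estimation of a step function. *Sankhyā A* 51 (1989), 370–381.
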